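# No Free Lunch with the Bayes Classifier: Wrappers, Filters and the Number of Feature Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Tsamardinos and Aliferis [11] proved a No Free Lunch theorem for wrappers by hiding an arbitrary objective function in a contrived classifier or metric. They cautioned that practitioners face a different problem, where the metric is given and the best classifier may be chosen. We prove the theorem for that problem, in the sample limit, for a binary target and one fixed metric: accuracy minus a uniform cost per feature. Every function from the $2^n$ subsets of $n$ features to a fixed range $\{0,\dots,L\}$ is the objective function of some data distribution, with inverse-polynomial steps between its values. This holds exactly for features with $O(n^5)$ values, and up to rounding for features with $O(n)$ values. It is impossible with $o(n/\log n)$ values. With polynomially many values, the objective function can also be hidden from all conditional mutual informations, to any prescribed inverse-polynomial precision. Even for binary features, exponentially many subsets can be scored independently of one another.

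## 1 Feature Selection with the Best Classifier

A wrapper searches the space of feature subsets, scoring each subset it visits by the performance of a classifier [6]. Theorem 3 of [11] shows that every objective function can arise if the classifier or the metric is unrestricted. By the No Free Lunch (NFL) theorem [13], all wrappers then perform equally well on average.

The authors of [11] point out the weakness of this argument themselves. Their classifiers are extreme, and in the problem they regard as the real one, called $FSP_2$, the classifier is optimized together with the subset. Once the metric is fixed and the classifier is optimal, the objective function can come only from the data. Can it still be arbitrary? In this section we make the question precise and describe the answer.

**Definition 1. $FSP_2$ in the sample limit.** Let $X=(X_1,\dots,X_n)$ be discrete features, $n\ge2$, and let $T\in\{-1,+1\}$ be the target. For $S\subseteq[n]=\{1,\dots,n\}$, let $\mathrm{Acc}(S)$ be the largest accuracy of any classifier that reads only $X_S$. The problem is to maximize
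$$M(S)=\mathrm{Acc}(S)-\frac{|S|}{8n}.$$

**Definition 2. Realization.** A distribution *realizes* $g:2^{[n]}\to\{0,\dots,L\}$ with *resolution* $\gamma>0$ and *tolerance* $\varepsilon$ if
$$\left|M(S)-\tfrac12-\gamma g(S)\right|\le\varepsilon\gamma\qquad\text{for all }S\subseteq[n].$$
The realization is *exact* if $\varepsilon=0$.

Two quantities decide whether a realization is meaningful. One is the resolution, since exponentially small differences in accuracy are of no consequence. The other is the number of values per feature, since a long enough feature can carry a separate message for every subset. We ask for both to be polynomially bounded. For fixed $L$ and resolution $n^{-O(1)}$ we prove the following.

- Every $g$ is realized exactly with $O(n^5)$ values per feature (Theorem 1). With a larger polynomial, information-based filters of given polynomial precision cannot detect its values on nonempty subsets (Theorem 2).
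- Every $g$ is realized with tolerance $1/n$ and $O(n)$ values (Theorem 3), and $\Omega(n/\log n)$ values are necessary (Theorem 4). The threshold is therefore at $(1+o(1))\log_2 n$ bits per feature.
- With binary features, a family of $2^{\Omega(n)}$ subsets can still be scored arbitrarily (Theorem 5).

The closest earlier result is due to Cover and Van Campenhout [5], who showed that every ordering of the Bayes errors compatible with inclusion occurs. Van Campenhout [12] extended this from orderings to numerical values. These results do not control the number of feature values.

Bounds on that number follow from secret sharing. Suppose that for each $s$ we share $T$ so that sets of size $s$ learn it exactly when $g=1$, larger sets always learn it, and smaller sets never do. A mixture of such schemes realizes a two-valued $g$, with features as long as the shares. The protocols of Liu, Vaikuntanathan and Wee [7] give $2^{\tilde O(\sqrt n)}$ bits per feature. The recent protocols of [8, Corollary 31], the best we know of, give $2^{O(\log^2n)}$ bits by standard reductions. We need only $\log_2n+O(1)$ bits. In exchange, our resolution is a smaller inverse polynomial, and our argument relies on the 0/1 loss. It does not yield a secret sharing scheme.

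We borrow three ideas. Recovering a value of a low-degree polynomial from a random line goes back to Beaver and Feigenbaum [3]. Raz [9] and Aaronson [1] used such lines to extract arbitrary information from randomized and quantum advice. Our size thresholds are instances of Shamir's scheme [10]. The step we add is that *Bayes accuracy can read the parity of a function along such a line*, although no individual case reveals that parity.

## 2 Accuracy and Signed Measures

In this section we reduce the construction of distributions to the construction of signed measures.

Throughout, $q$ is the least power of two exceeding $n$ unless stated otherwise, so $4\le q\le2n$. We fix distinct $\alpha_1,\dots,\alpha_n\in\mathbb F_q$ and write $\mathrm{Tr}:\mathbb F_q\to\mathbb F_2$ for the trace. Let $Z_s$ be the space of polynomials $z(\xi)$ over $\mathbb F_q$ of degree at most $s$. We write $z_s$ for the coefficient of $\xi^s$, and $\mathrm{ev}(z)=(z(\alpha_1),\dots,z(\alpha_n))$.

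For a signed measure $d$ on feature vectors, $d_S$ is its marginal on $S$ and $\|\cdot\|$ is the $\ell_1$ norm. The norm $\|d_S\|$ is nondecreasing in $S$. The signed measure *of a distribution* $P$ is $d(x)=P(x,+1)-P(x,-1)$. The best classifier on $S$ outputs the sign of $d_S$, so
$$\mathrm{Acc}(S)=\tfrac12+\tfrac12\|d_S\|.\tag{1}$$
Conversely, if $p$ is a probability distribution with $p\ge|d|$, then $P(x,\tau)=(p(x)+\tau d(x))/2$ has signed measure $d$.

We build signed measures in two ways.

- A random vector $X$ with a real random *weight* $V$ defines $d(x)=E[V\,\mathbf 1(X=x)]$. Then $\|d_S\|=E\,\big|E[V\mid X_S]\big|$.
- The *direct sum* of several signed measures places them on disjoint sets of feature values and adds them. For nonempty $S$ the norms of their marginals add.

The first lemma allows us to disregard the empty set and any term that depends only on $|S|$.

**Lemma 1.** *Let $d$ use $a$ values per feature, with $\|d\|\le W$. Suppose that $\gamma_0>0$, $\gamma_0g(\emptyset)\le W$, and that for some $\beta:[n]\to[0,W]$,*
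$$\big|\,\|d_S\|-\beta(|S|)-\gamma_0g(S)\big|\le\varepsilon\gamma_0\qquad\text{for all }S\ne\emptyset.$$
*Then $g$ is realized with $a+q+2$ values, tolerance $\varepsilon$ and resolution $\gamma_0/(24nW)$, by a distribution with $|E[T\mid X]|\le1/2$.*

*Proof.* Fix $\omega\in\mathbb F_q\setminus\{0,1\}$. For $s\in[n]$, draw $z$ uniformly from the polynomials of degree exactly $s-1$ with leading coefficient $1$ or $\omega$. Give $\mathrm{ev}(z)$ weight $+1$ in the first case and $-1$ in the second, and call the resulting signed measure $e^s$.

If $|S|<s$, the values on $S$ are uniform for either leading coefficient, so $e^s_S=0$. Polynomials of degree below $|S|$ are determined by their values on $S$. Hence the marginals $e^s_S$ with $s\le|S|$ have norm one and disjoint supports. Put
$$\lambda_1=W-\beta(1),\qquad\lambda_s=3W-\beta(s)+\beta(s-1)\quad(s\ge2).$$
These numbers are nonnegative. For $S\ne\emptyset$, the marginal of $\sum_s\lambda_se^s$ has norm $3W|S|-2W-\beta(|S|)$.

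Next take two new feature values, and put masses $m_+$ and $-m_-$ on the two corresponding constant vectors, where
$$m_\pm=W\pm\tfrac12\big(\gamma_0g(\emptyset)-d_\emptyset\big)\ge0.$$
We call these masses, together with $\sum_s\lambda_se^s$, the *auxiliary part*. Its norm is at most $3nW$.

Let $d'$ be the direct sum of $d$ and the auxiliary part. Then $\|d'_S\|$ is within $\varepsilon\gamma_0$ of $3W|S|+\gamma_0g(S)$ for every $S$, including $\emptyset$. The measure $d'/(12nW)$ has norm at most $1/3$, so there is a distribution $p\ge2|d'|/(12nW)$. Now apply (1). $\square$

The Markov Blanket results of [11] assume a strictly positive distribution that is faithful to a Bayesian Network. We can impose both conditions.

**Lemma 2.** *Suppose each feature has at least three values, $|E[T\mid X]|\le1/2$, and $\mathrm{Acc}(\{i\})>1/2$ for all $i$. Then there are arbitrarily close distributions with the same function $\mathrm{Acc}$ that are strictly positive and faithful to a complete directed acyclic graph.*

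*Proof.* Keep $d$ fixed and let $p$ vary over the distributions with $p(x)>|d(x)|$ for all $x$. This set is open in the hyperplane $\sum p=1$, and its closure contains the original $p$. Every such choice gives a strictly positive distribution with the same accuracies. It suffices to show that each conditional independence of two variables forces a nontrivial polynomial equation on $p$, because finitely many such equations define a nowhere dense set.

Independence of two features, given any other variables, forces a $2\times2$ determinant to vanish. Up to a common factor, its entries are four distinct cells of a marginal of $p$, shifted by constants. These cells can be varied freely.

Now consider $T$ and $X_i$ given $X_C$, and put $S=C\cup\{i\}$. Since $\|d_S\|\ge\|d_{\{i\}}\|>0$, some $x$ has $d_S(x)\neq0$. Let $x'$ differ from $x$ only in coordinate $i$. Independence forces $d_S(x)p_S(x')=d_S(x')p_S(x)$, which is nontrivial. $\square$

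## 3 Storing an Objective Function in the Data

In this section we encode $g$ in parities along lines, and then express parity as a sum of absolute values.

Let $|S|=s\ge1$ and $v_S(\xi)=\prod_{i\in S}(\xi-\alpha_i)$. The polynomials in $Z_s$ with prescribed values on $S$ form a line $\{z+tv_S:t\in\mathbb F_q\}$, which we call an *$S$-line*. Since $v_S$ is monic, the coefficient of $\xi^s$ takes each value in $\mathbb F_q$ once along the line.

**Lemma 3.** *For every $s\in[n]$ and $g:2^{[n]}\to\{0,1\}$ there is $f_s:Z_s\to\{0,1\}$ with the following property. For every $S$ of size $s$, the sum of $f_s$ along every $S$-line is even if $g(S)=1$ and odd if $g(S)=0$.*

*Proof.* In $\mathbb F_q$, the sum $\sum_tt^i$ is $0$ for $0\le i<q-1$ and is $1$ for $i=q-1$. Therefore every homogeneous polynomial $F$ of degree $q-1$ satisfies
$$\sum_{t\in\mathbb F_q}F(z+tv)=F(v).\tag{2}$$
Consider the following homogeneous polynomial of degree $q-1$ in the coefficients of $z$:
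$$F(z)=z_s^{\,q-1-(n-s)}\sum_{|A|=s}c_A\prod_{i\notin A}z(\alpha_i).$$
At $z=v_S$ the terms with $A\ne S$ vanish, and the remaining term is a nonzero multiple of $c_S$. Choose the $c_S$ so that $\mathrm{Tr}\,F(v_S)=1-g(S)$, and let $f_s=\mathrm{Tr}\,F$. $\square$

**Lemma 4.** *For every power of two $q\ge2$ there is a list $\Psi$ of at most $q^2$ functions $\psi:\mathbb F_q\times\{0,1\}\to[-1,1]$ such that every $b\in\{0,1\}^{\mathbb F_q}$ with $w$ ones satisfies*
$$\sum_{\psi\in\Psi}\Big|\frac1q\sum_t\psi(t,b_t)\Big|=\frac q2-\frac{\mathbf 1(w\text{ odd})}q.$$

*Proof.* Summing two arithmetic progressions gives
$$\sum_{\theta\text{ odd},\ 0<\theta<q}|w-\theta|=\frac{w^2+(q-w)^2}4-\frac{\mathbf 1(w\text{ odd})}2.$$
The sum of $|b_{t'}-b_{t''}|$ over unordered pairs equals $w(q-w)$. Twice the first sum plus the second is therefore $q^2/2-\mathbf 1(w\text{ odd})$.

Let $\Psi$ contain two copies of $(t,c)\mapsto c-\theta/q$ for each odd $\theta$, and one copy of $(t,c)\mapsto c\,(\mathbf 1(t=t')-\mathbf 1(t=t''))$ for each pair. The list has $q(q+1)/2$ entries. $\square$

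## 4 No Free Lunch for Wrappers and Filters

In this section we realize every objective function exactly. We then show that the construction can be concealed from information-based filters.

**Theorem 1.** *For all $n\ge2$ and $L\ge1$ there is $\gamma\ge1/(384Ln^5)$ such that every $g:2^{[n]}\to\{0,\dots,L\}$ is realized exactly with resolution $\gamma$ and $O(n^5\log(L+1))$ values per feature. The distribution can be taken strictly positive and faithful to a complete Bayesian Network.*

*Proof.* First let $g$ be two-valued. Let $\mathcal R$ consist of the two constant functions $\mathbb F_q\to\{0,1\}$. We use only two properties of $\mathcal R$: each member has an even number of ones, and a random member has a uniform value at each point.

For $s\in[n]$, $\psi\in\Psi$ and $\rho\in\mathcal R$, define a *component* as follows. Draw $z\in Z_s$ and $y\in Z_{s-1}$ independently and uniformly, and put
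$$X_i=\big(z(\alpha_i),y(\alpha_i)\big),\qquad V=(-1)^{\mathrm{Tr}\,y_{s-1}}\;\psi\big(z_s,\ f_s(z)\oplus\rho(z_s)\big).$$
Take the direct sum of all components, each with coefficient $1/|\mathcal R|$. For a set $S$ of size $j\ge1$, the components with a given $s$ contribute to the norm of the marginal as follows.

- If $j<s$, then $y_{s-1}$ is uniform given $z$ and $X_S$. Thus $E[V\mid X_S]=0$ and the contribution is zero.
- If $j=s$, then $X_S$ determines $y$ and leaves $z$ uniform on an $S$-line. Adding $\rho$ does not change the parity along this line. By Lemmas 3 and 4 the contribution is $q/2-1/q+g(S)/q$.
- If $j>s$, then $X_S$ determines $y$ and $z$. For random $\rho$, the bit $f_s(z)\oplus\rho(z_s)$ is uniform and independent of $z$. The contribution is $\kappa=\sum_\psi E|\psi(t,c)|$, with $t$ and $c$ independent and uniform. This number depends on neither $g$ nor $s$.

The total is
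$$(j-1)\kappa+\frac q2-\frac1q+\frac{g(S)}q.$$

For general $L$, apply this construction to each binary digit of $g$. Take the direct sum of the results with coefficients $1,2,4,\dots$. The coefficients of all components then add up to at most $W=2Lnq^2$, and $O(nq^4\log(L+1))$ values are used. Lemma 1 applies with $\gamma_0=1/q$ and $\varepsilon=0$. It gives $\gamma=1/(48Ln^2q^3)$. Finally apply Lemma 2. $\square$

A filter does not evaluate $M$, so it might escape this theorem. Many filters work with conditional mutual informations, as does IAMB [11] when these are its measure of association.

**Theorem 2.** *Let $1\le k\le n$, and allow $O((2n)^{k+5}\log(L+1))$ values per feature. Then the distributions of Theorem 1 can be chosen, with the same $\gamma$, to have the following property. For any $g,g'$ with $g(\emptyset)=g'(\emptyset)=0$, every conditional mutual information among sets of the variables $T,X_1,\dots,X_n$ differs by less than $n^{-k}$ between the two distributions.*

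*Proof.* Let $\mathcal R$ be the list of functions $\mathrm{Tr}\,R(t)$, where $R$ ranges over the $q^k$ polynomials of degree below $k$. These have an even number of ones, because $k-1<q-1$. The values of a random member are uniform and $k$-wise independent. The proof of Theorem 1 therefore goes through.

Every component has total mass zero, and $g(\emptyset)=0$. So the auxiliary part in Lemma 1 does not depend on $g$. We choose $p$ in that lemma as follows. Half of its mass goes to the auxiliary part, in a way that does not depend on $g$. This suffices because that part has norm at most $3nW$. The other half goes to the components, in proportion to their coefficients and with their own distributions of $X$. Then $p$ does not depend on $g$. Within every component,
$$\mu:=E[T\mid X_S]=c\,E[V\mid X_S]\qquad(S\neq\emptyset)$$
for one constant $c\le1/(6n)$.

The entropies $H(X_S)$ and $H(T)=1$ do not depend on $g$. For $S\ne\emptyset$, the power series of the binary entropy gives
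$$H(T\mid X_S)=1-\sum_{i\ge1}h_i\,E[\mu^{2i}],\qquad h_i\ge0,\quad\sum_ih_i=1.$$
Consider the auxiliary part and the components with $s\ne|S|$. There the law of $|\mu|$, averaged over $\rho$, does not depend on $g$.

In the components with $s=|S|$ we have $|\mu|=c\,|q^{-1}\sum_t\psi(t,b_t)|$. For each fixed line and random $\rho$, the bits $b_t$ are uniform and $k$-wise independent. So the terms with $2i\le k$ do not depend on $g$, and the remaining terms contribute between $0$ and $(6n)^{-k}$.

Every joint entropy thus varies with $g$ by at most $(6n)^{-k}$. A conditional mutual information is a signed sum of four joint entropies, and $4(6n)^{-k}<n^{-k}$. By continuity, a small enough perturbation in Lemma 2 preserves the strict inequality. $\square$

## 5 How Many Values Does a Feature Need

In this section we determine, up to a logarithmic factor, the number of feature values at which objective functions become arbitrary.

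### 5.1 Linearly Many Values Suffice

In Theorem 1 each feature spends most of its values on naming the component and on the second polynomial $y$. We now remove both expenses. A fixed pseudorandom mask replaces the list $\Psi$. A small bias in the target replaces $y$: on sets that are too small, the bias almost always determines the Bayes decision.

Let $u$ be the uniform distribution on $\mathbb F_q^n$, and let $\theta$ be the least odd integer with $\theta\ge q/2+\sqrt q$. Put
$$\eta=\frac{2\theta-q}q,\qquad\gamma_0=\frac2q\cdot2^{2-q}\binom{q-2}{\theta-1}.$$
For large $n$ we have $2/\sqrt q\le\eta\le1$, and Stirling's formula gives $\gamma_0=\Theta(q^{-3/2})$.

**Lemma 5.** *Let $n$ be large, $40\le s\le n$, and $g:2^{[n]}\to\{0,1\}$. There is $\sigma:Z_s\to\{-1,+1\}$ with the following property. Let $D^s$ be the signed measure of $\mathrm{ev}(z)$ with weight $\sigma(z)$, for uniform $z\in Z_s$. Then for every $S$, with $j=|S|$:*

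*(i) $\|D^s_S\|\le2q^{-4}$ if $j\le s-7$;*

*(ii) $\|D^s_S-\eta u_S\|=\beta_s(j)+\gamma_0\,g(S)\,\mathbf 1(j=s)+O(q^{-3})$.*

*Here $\beta_s(j)\in[0,2]$ does not depend on $g$, and the implied constant is absolute.*

*Proof.* Let $G$ be a uniformly random polynomial of total degree at most $q-2$ in the coefficients of $z$. Put $\sigma=2(f_s\oplus\mathrm{Tr}\,G)-1$. The sum of $G$ along any line is zero, so the parities of Lemma 3 are preserved.

*Independence of points.* The values of $\sigma$ are uniform and $(q-1)$-wise independent. Indeed, given $q-1$ distinct points, a product of $q-2$ affine functions can equal one at any chosen point and zero at the others.

*Independence of lines.* We claim that on any four distinct $S$-lines, the restrictions of $\mathrm{Tr}\,G$ are independent and uniform among the patterns with an even number of ones.

Let $b$ be such a pattern, and fix $\zeta$ with $\mathrm{Tr}\,\zeta=1$. The function $t\mapsto\zeta b_t$ sums to zero, so it is a polynomial of degree at most $q-2$. Its trace is $b$. Every exponent $i\le q-2$ has a zero among its $\log_2q$ binary digits. The identity $\mathrm{Tr}(ct^i)=\mathrm{Tr}(c^2t^{2i})$ lets us rotate these digits until the zero comes first. Hence $b=\mathrm{Tr}\,R$ for some $R$ of degree below $q/2$.

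Multiply $R(z_s)$ by three affine functions, each equal to one on a chosen line and zero on one of the other three. The product has degree at most $q/2+2\le q-2$. So the additive map from $G$ to the four even patterns is onto, which proves the claim.

*The expectation when $j=s$.* For $j\le s$ and $x\in\mathbb F_q^S$, let $m(x)$ be the mean of $\sigma$ over the $q^{s+1-j}$ polynomials with values $x$ on $S$. Then $D^s_S(x)=q^{-j}m(x)$.

When $j=s$ we have $|m(x)-\eta|=2|w-\theta|/q$. Here $w$ is binomial with parameters $(q,1/2)$, conditioned to be even if $g(S)=1$ and odd otherwise. The second difference of $w\mapsto|w-\theta|$ equals $2$ at $\theta$ and vanishes elsewhere. Since $\theta$ is odd,
$$\sum_w(-1)^w\binom qw|w-\theta|=2\binom{q-2}{\theta-1}.$$
It follows that $E|m(x)-\eta|=\beta_s(s)+\gamma_0g(S)$, where $\beta_s(s)$ denotes the expectation in the odd case.

*Choice of $G$.* Consider the average of $N$ four-wise independent variables with values in an interval of length $\ell$. By its fourth moment, it deviates from its mean by more than $\delta$ with probability at most $3\ell^4/(N^2\delta^4)$. We apply this bound to three averages over $x$, each with $N=q^j$.

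| Size $j$ | Requirement | Failure probability for one $S$ |
|---|---|---|
| $s$ | the average of $\lvert m-\eta\rvert$ is within $q^{-3}$ of its mean | $48q^{12-2j}$ |
| $s-1$ | the average of $m^6$ is at most $16q^{-6}$ | $3q^{24-2j}$ |
| $s-7$ | the average of $m^2$ is at most $2q^{-8}$ | $3q^{32-2j}$ |

In the last two rows, the mean and the fourth central moment involve at most 24 values of $\sigma$ at a time. They may therefore be computed as if all values were independent. The two means are at most $15q^{-6}$ and $q^{-8}$.

There are at most $q^j$ sets of size $j$. As $s\ge40$, the total failure probability is at most $48q^{-28}+3q^{-15}+3q^{-1}<1$. Fix a $G$ that meets all the requirements.

*Conclusion.* The third row, Cauchy–Schwarz and monotonicity in $S$ give (i). In particular $|D^s_\emptyset|\le2q^{-4}$. The first row gives (ii) for $j=s$.

For $j=s-1$, the inequality $|m-\eta|\le\eta-m+2m^6/\eta^5$ and the second row give $\|D^s_S-\eta u_S\|\le\eta+O(q^{-7/2})$. By monotonicity this bound holds for all $j<s$. The norm is also at least $|D^s_\emptyset-\eta|$. So (ii) holds for $j<s$ with $\beta_s(j)=\eta$.

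For $j>s$, the measure $D^s_S$ has masses $\pm q^{-s-1}$ on a fraction $\phi=q^{s+1-j}$ of the points, and vanishes elsewhere. Hence
$$\|D^s_S-\eta u_S\|=1+\eta(1-\phi)-\eta\phi D^s_\emptyset,$$
which gives (ii) in the last case. $\square$

**Theorem 3.** *Fix $L\ge1$. For all sufficiently large $n$, every $g:2^{[n]}\to\{0,\dots,L\}$ is realized with at most $30Ln$ values per feature, tolerance $1/n$ and resolution $1/(24Ln^{41})$. The distribution can be taken strictly positive and faithful to a complete Bayesian Network.*

*Proof.* First let $g$ be two-valued.

*Sizes from 40 upward.* For each residue $r$ modulo 13, define on a single copy of $\mathbb F_q^n$
$$d^r=-\eta u+\sum_{40\le s\le n,\ s\equiv r}D^s.$$
Fix $S$ of size $j\ge1$. By Lemma 5(i), deleting the terms with $s\ge j+7$ changes $\|d^r_S\|$ by $O(q^{-3})$.

Next remove the terms with $s\le j-7$, in increasing order of $s$. Such a term $D^s_S$ has norm one and is supported on a set $E$ of $q^{s+1}$ points. Each remaining term $D^{s'}_S$ has $s'\ge s+13$, and its point masses are at most $\max(q^{-s'-1},q^{-j})$ in absolute value. Its absolute mass on $E$ is therefore at most $q^{-6}$, and the same is true of $\eta u_S$.

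For signed measures $A$ and $B$ with $A$ supported on $E$,
$$\|A\|+\|B\|-2|B|(E)\le\|A+B\|\le\|A\|+\|B\|.$$
So each removal lowers the norm by $1+O(q^{-5})$.

What is left is $-\eta u_S$ and at most one term $D^s_S$, with $|s-j|\le6$. If such a term is present, Lemma 5(ii) applies. Thus the direct sum of the 13 measures $d^r$ has marginal norm
$$(\text{a function of }j)+\gamma_0\,g(S)\,\mathbf 1(j\ge40)+O(q^{-3}).$$

*Sizes below 40.* We use four more values: the signs $\pm1$, each either plain or marked. For every $A$ with $1\le|A|<40$, draw independent uniform signs $\tau$ and $x_i$, $i\in A$. A feature $i\in A$ shows the plain sign $x_i$, and every other feature shows the marked sign $\tau$. The weight is
$$\tau+g(A)\prod_{i\in A}x_i.$$
Add these signed measures over all $A$, on the same four values.

If $S\not\subseteq A$, the marginal for $A$ has norm one. It is supported on vectors containing a marked sign, and it has that sign wherever it is nonzero. Such marginals cannot cancel one another.

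If $S\subseteq A$, the marginal is supported on plain vectors. It vanishes unless $S=A$, in which case its norm is $g(A)$.

The norm of the summed marginals is therefore a function of $j$ plus $g(S)\mathbf 1(j<40)$. Multiply this measure by $\gamma_0$ and include it in the direct sum.

*General $L$.* Take the direct sum of these constructions for the functions $\mathbf 1(g\ge\ell)$, $\ell=1,\dots,L$. There are at most $n^{39}$ sets $A$. For large $n$, Lemma 1 thus applies with $W=L\gamma_0n^{40}$ and
$$\varepsilon=O(Lq^{-3}/\gamma_0)=O(Ln^{-3/2})\le1/n.$$
The resolution is $1/(24Ln^{41})$. The number of values is $L(13q+4)+q+2\le30Ln$. Finally apply Lemma 2. $\square$

### 5.2 Nearly Linearly Many Values Are Necessary

With fewer values the table of accuracies can be compressed, whatever the distribution.

**Theorem 4.** *Suppose each feature takes at most $a\ge2$ values, and let $0<\delta<1$. Every distribution has a summary of*
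$$O\big(n^5\,\delta^{-4}\,2^{\,n-n/(8a)}\big)$$
*bits from which one fixed procedure recovers every $\mathrm{Acc}(S)$ to within $\delta$. Consequently, if all two-valued $g$ are realized with resolution $\gamma$ and tolerance $1/4$, then $a=\Omega\big(n/\log(n/\gamma)\big)$.*

*Proof.* Let $k=\lfloor n/(8a)\rfloor$. If $k=0$, store the whole table. Assume $k\ge1$, so that $a\le n$.

Fix a base set $B$. We first summarize $\mathrm{Acc}(B\cup J)$ for all $J$ with $|J|\le k$. This number is the expectation over $x$ of the Bayes accuracy of $J$ conditional on $X_B=x$. By Hoeffding's inequality and a union bound over $J$, an average over $O(n/\delta^2)$ suitable values of $x$ is within $\delta/2$ of it for every $J$.

There are at most $2^n2^{a^k}$ classifiers that read at most $k$ features. So each selected conditional distribution has a sample of size $O(na^k/\delta^2)$ that gives the accuracy of every such classifier to within $\delta/2$. Storing these samples takes $O(n^4a^k\delta^{-4})$ bits for the base $B$.

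We now choose the bases, independently of the distribution. A set $S$ with $|S|\ge n/3$ has at least $(n/(3k))^k\ge(2a)^k$ subsets of size $|S|-k$. Select each subset of $[n]$ as a base independently, with probability $\min(1,2n(2a)^{-k})$.

The probability that some such $S$ contains no base of size $|S|-k$ is at most $2^ne^{-2n}<1/2$. By Markov's inequality, there are at most $4n2^n(2a)^{-k}$ bases with probability at least $1/2$. So some choice covers every such $S$ with at most this many bases. Its summaries take $O(n^5\delta^{-4}2^{n-k})$ bits in total.

The sets with $|S|<n/3$ number at most $2^ne^{-n/18}\le2^{n-n/(8a)}$. We store their accuracies directly.

For the last statement take $\delta=\gamma/5$. The summary then determines $g$, so some summary has at least $2^n$ bits. This gives $n/(8a)\le5\log_2n+4\log_2(1/\gamma)+O(1)$. $\square$

### 5.3 Binary Features

By the same counting, at inverse-polynomial resolution at most $2^{15n/16}n^{O(1)}$ subsets of binary features can be scored independently. An exponential number is attainable.

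We use the theorem of Chudnovsky and Chudnovsky [4], in the form proved by Ballet [2]. For every power of two $q$ there are $K=O(\log q)$ elements $e_c\in\mathbb F_q$ and $\mathbb F_2$-linear maps $\varphi_c,\chi_c:\mathbb F_q\to\mathbb F_2$ such that
$$ht=\sum_{c=1}^K\varphi_c(h)\,\chi_c(t)\,e_c\qquad\text{for all }h,t\in\mathbb F_q.\tag{3}$$

**Theorem 5.** *For all sufficiently large $n$ there are a family $\mathcal F$ of $2^{\Omega(n)}$ subsets of $[n]$ of equal size, and numbers $b$ and $\gamma\ge n^{-6}$, with the following property. For every $g:\mathcal F\to\{0,1\}$, some distribution on $n$ binary features has $\mathrm{Acc}(S)=b+\gamma g(S)$ for all $S\in\mathcal F$.*

*Proof.* In this proof let $m$ be a power of two and $q=m^2$. Fix $H\subseteq\mathbb F_q$ of size $m$.

Draw $\psi\in\Psi$, $t\in\mathbb F_q$ and bits $r_{ic}$, for $i\le m$ and $c\le K$, independently and uniformly. The features are the bits $r_{ic}$, the bits $r_{ic}+\chi_c(t)$, and the binary digits of the index of $\psi$. There are $O(m\log m)$ of them. Take $m$ as large as $n$ permits, and pad with constant features.

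For $h\in H^m$, let $S_h$ contain the digits of $\psi$ and, from each pair, the feature
$$y_{ic}=r_{ic}+\varphi_c(h_i)\chi_c(t).$$
These sets have equal size, and by (3) they are distinct. They form the family $\mathcal F$, of size $m^m=2^{\Omega(n)}$.

Any function on $H^m$ is interpolated by a polynomial of degree at most $m(m-1)\le q-1$. Homogenizing, we obtain a form $F$ of degree $q-1$ on $\mathbb F_q^{m+1}$ with $\mathrm{Tr}\,F(1,h)=1-g(S_h)$ for all $h\in H^m$. Put
$$z=\Big(t,\ \sum_cr_{1c}e_c,\ \dots,\ \sum_cr_{mc}e_c\Big),$$
and draw $T$ with conditional mean $\psi(t,\mathrm{Tr}\,F(z))$.

Given the features in $S_h$, the element $t$ is still uniform. By (3),
$$z=\Big(0,\ \sum_cy_{1c}e_c,\ \dots,\ \sum_cy_{mc}e_c\Big)+t\,(1,h).$$
Equations (1) and (2) and Lemma 4 now give
$$\mathrm{Acc}(S_h)=\frac12+\frac1{2|\Psi|}\Big(\frac q2-\frac{1-g(S_h)}q\Big).$$
Thus $\gamma=1/(2q|\Psi|)\ge1/(2m^6)\ge n^{-6}$. $\square$

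## 6 Consequences for the Design of Filters and Wrappers

We now return to the questions raised in [11]. The first is whether NFL survives the passage to $FSP_2$.

**Corollary 1.** *Draw $g$ uniformly and use its distribution from Theorem 1. For every wrapper, the values of $M$ on the distinct subsets it visits are independent and uniform on $\{\frac12,\frac12+\gamma,\dots,\frac12+L\gamma\}$. The same holds for the distributions of Theorem 3 if $M$ is rounded to the nearest of these values.*

*Proof.* Each evaluation reveals $g(S)$ and nothing else. Given any history, $g$ is uniform on the unvisited subsets. $\square$

Theorem 2 extends the corollary, on nonempty subsets, to hybrid algorithms that may also request conditional mutual informations with additive error $n^{-k}$. Fix $g(\emptyset)=0$. The answers for $g\equiv0$ are then valid for every $g$, so such requests need not reveal anything, however many are made.

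The second question is whether relevancy can be settled before the metric is known. Theorem 1 of [11] rules out one labeling of the subsets that serves all metrics. We can say how much must be recorded when only the feature costs are unknown.

**Corollary 2.** *Let $n$ be large and allow $30n$ values per feature. Suppose a summary of the distribution suffices to find, for every nonnegative cost vector, a subset maximizing accuracy minus total cost. Then some summary has at least $\binom n{\lfloor n/2\rfloor}$ bits.*

*Proof.* Apply Theorem 3 to the two-valued functions $g$ that vanish outside size $s=\lfloor n/2\rfloor$. Given $S$ of size $s$, charge $1/(8n)+\gamma/(2s)$ for each member of $S$, and $1$ for every other feature.

Sets not contained in $S$ score at most zero. Up to an error of $\gamma/n$, the empty set scores $1/2$, the other proper subsets of $S$ score at most $1/2$, and $S$ scores $1/2+\gamma(g(S)-1/2)$. So $S$ is the unique optimum if $g(S)=1$, and it is not optimal otherwise. The summary therefore determines $g$. $\square$

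These results have definite limits.

- They concern the sample limit. Two given classifiers can be compared at our resolutions with polynomially many test cases, but learning the Bayes classifier may take exponentially many.
- The average in Corollary 1 is over a constructed family of distributions. Their networks are complete, so they say nothing against methods that exploit sparsity.
- We treat only the 0/1 loss. The proof of Theorem 2 shows why the construction does not carry over to a smooth criterion such as the logarithmic loss.
- We have not optimized the exponents, and a factor of $\log n$ remains between Theorems 3 and 4.

## 7 Conclusions

We have shown that No Free Lunch for wrappers needs neither a contrived classifier nor a contrived metric. For a binary target in the sample limit, Bayes accuracy minus a uniform feature cost can follow any prescribed pattern over all $2^n$ subsets, at inverse-polynomial resolution for a fixed range. Up to rounding, $O(n)$ values per feature suffice and $\Omega(n/\log n)$ are necessary. Positivity and faithfulness do not prevent this, and with polynomially many values neither does access to conditional mutual informations of a given polynomial precision. Tsamardinos and Aliferis advised tailoring feature selection to a class of classifiers and metrics. Our results show that an algorithm with a guaranteed advantage must in general also rely on assumptions about the data distribution.
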